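# A short proof of the wavelet risk bounds in the two-class mixture model

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kou and Chen bounded the $L^p$ risk, $1\le p<\infty$, of a linear and a hard-thresholding wavelet estimator of $f$ in the model $g=\theta+(1-\theta)f$ on the unit cube. There $\theta$ is known, $g$ is bounded, and $f\in B^s_{\tilde p,q}$, with $s>d/\tilde p$ when $\tilde p\le p$. The basis has regularity greater than $s$ and the threshold constant is sufficiently large. We give a short proof of both bounds under the same assumptions. One weighted geometric mean bounds the thresholding error at every resolution level by the same quantity, so the levels are not split into ranges and the dense and sparse zones need no separate estimates. The probabilistic input is a single elementary exponential moment bound, proved in the text. The argument also lowers the power of the logarithm in the adaptive bound.

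**Keywords:** density estimation; mixture model; wavelet thresholding; Besov space; convergence rate

**Mathematics Subject Classification:** 62G07, 62G20

## 1. Introduction and main results

Suppose that we observe an i.i.d. sample $X_1,\dots,X_n$, $n\ge3$, from a bounded density
$$g(\boldsymbol x)=\theta+(1-\theta)f(\boldsymbol x)\tag{1.1}$$
on a cube of volume one, which we translate to $[0,1]^d$. The proportion $\theta\in[0,1)$ is known, and the density $f$ is to be estimated.

Such mixtures describe contaminated data [2] and $p$-values in multiple testing [3]. Kernel estimators of $f$ were studied by Robin et al. [3] and Chagny et al. [4]. For $\theta=0$, the rates of linear wavelet estimators are due to Kerkyacharian and Picard [5], and those of thresholding estimators to Donoho et al. [6]. Kou and Chen [1] extended both to (1.1).

Several proofs of thresholding bounds of this kind are known. Those in [1, 6, 7] use a moment inequality and a tail inequality, divide the error into four terms, and treat the dense and sparse zones separately. Delyon and Juditsky [8, Lemma 2] replaced the four terms by one deterministic inequality. It is used in [9] for $L^2$ loss and by DeVore et al. [10] for regression in the dense zone, in both cases starting from thresholds tuned to the smoothness. Cohen et al. [11] and Kerkyacharian and Picard [12] proved general risk bounds over weak $\ell_r$ spaces, from which the Besov rates follow by embedding theorems.

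Our proof combines the inequality of [8] with the exponent $r=(1-2\gamma)p$, where $\gamma$ is the rate exponent. This $r$ is the weak-space index of [11, 12], and it also appears in one sparse-zone estimate in [1]. The simplification is to use it at every level and in both zones, through $\min\{t,|\beta|\}\le t^{2\gamma}|\beta|^{1-2\gamma}$. The rate then comes from two linear inequalities for $\gamma$.

Take the periodized orthonormal wavelet basis generated by a compactly supported, $m$-regular scaling function $\Phi$ with $\int\Phi=1$; see [7, 13]. With $\Lambda_j=\{0,\dots,2^j-1\}^d$, put
$$\mathcal V_j=\{\Phi_{j,\boldsymbol k}:\boldsymbol k\in\Lambda_j\},\qquad \mathcal W_j=\{\Psi_{j,\boldsymbol k,u}:\boldsymbol k\in\Lambda_j,\ 1\le u<2^d\}.$$
Write $\beta_h=\int fh$ for any basis function $h$. Since $f$ is bounded, for every $J\ge0$ we have in $L^2$
$$f=\mathscr P_Jf+\sum_{j\ge J}\sum_{h\in\mathcal W_j}\beta_hh,\qquad \mathscr P_Jf=\sum_{h\in\mathcal V_J}\beta_hh .$$

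The notation $x\lesssim y$ means $x\le Cy$ with $C$ independent of $n$, $j$ and $h$, and $x\sim y$ means $x\lesssim y\lesssim x$. Also $x_+=\max\{x,0\}$. Boundedness and compact support of the generators give the following property.

**(W)** Each family $\mathcal V_j$ or $\mathcal W_j$ has $\sim2^{jd}$ members. They satisfy $|h|\lesssim2^{jd/2}$, their supports have measure $\lesssim2^{-jd}$, and each point lies in $\lesssim1$ of these supports.

As in [1], Besov spaces are defined by the standard wavelet characterization [7, 13]. For $0<s<m$ and $\tilde p,q\in[1,\infty)$, a function $f\in L^{\tilde p}$ belongs to $B^s_{\tilde p,q}$ when the sequence
$$2^{j(s+d/2-d/\tilde p)}\Big(\sum_{h\in\mathcal W_j}|\beta_h|^{\tilde p}\Big)^{1/\tilde p},\qquad j\ge0,\tag{1.2}$$
is in $\ell_q$. We use only that it is bounded. Both theorems are proved under the hypothesis of [1]:

**(H)** $f\in B^s_{\tilde p,q}$ with $0<s<m$ and $p,\tilde p,q\in[1,\infty)$, and either $\tilde p>p$, or $\tilde p\le p$ and $s>d/\tilde p$.

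The empirical coefficients and the linear estimator are
$$\hat\beta_h=\frac1{1-\theta}\Big(\frac1n\sum_{i=1}^nh(X_i)-\theta\int h\Big),\qquad \hat f_n=\sum_{h\in\mathcal V_{j_*}}\hat\beta_hh.\tag{1.3}$$
The integral of $h$ is $2^{-jd/2}$ on $\mathcal V_j$ and $0$ on $\mathcal W_j$, so these are the coefficients (1.4) and (1.6) of [1].

**Theorem 1.1** ([1, Theorem 1.1]). *In model (1.1), assume (H). Let $s'=s-d(1/\tilde p-1/p)_+$ and $2^{j_*}\sim n^{1/(2s'+d)}$. Then*
$$\mathrm E\|\hat f_n-f\|_p^p\lesssim n^{-\frac{s'p}{2s'+d}}.$$

For the adaptive estimator, put $t_n=\sqrt{\ln n/n}$ and $\lambda=\frac32\kappa t_n$, and define
$$\tilde\beta_h=\hat\beta_hI_{\{|\hat\beta_h|\ge\lambda\}},\qquad \tilde f_n=\hat f_n+\sum_{j=j_*}^{j_1}\sum_{h\in\mathcal W_j}\tilde\beta_hh.\tag{1.4}$$

**Theorem 1.2** ([1, Theorem 1.2], with a smaller logarithmic factor). *In model (1.1), assume (H). Let $2^{j_*}\sim n^{1/(2m+d)}$ and $2^{j_1}\sim(n/\ln n)^{1/d}$. There is a constant $\kappa_0$ such that, for every fixed $\kappa\ge\kappa_0$,*
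$$\mathrm E\|\tilde f_n-f\|_p^p\lesssim(\ln n)^{(1+\gamma)p}\,n^{-\gamma p}\le(\ln n)^{\frac{3p}2}\,n^{-\gamma p},$$
*where*
$$\gamma=\begin{cases}\dfrac{s}{2s+d},&\tilde p>\dfrac{pd}{2s+d},\\[3mm] \dfrac{s-d/\tilde p+d/p}{2(s-d/\tilde p)+d},&\tilde p\le\dfrac{pd}{2s+d}.\end{cases}\tag{1.5}$$

**Remark 1.1.** Cross-multiplying shows that $\gamma$ is the smaller of the two fractions in (1.5) whenever $2(s-d/\tilde p)+d>0$, and in particular when $s>d/\tilde p$. Under (H), this denominator can be nonpositive only if $\tilde p>p$, and then the first line applies. In all cases $0<\gamma\le s/(2s+d)<1/2$.

**Remark 1.2.** A large $\kappa$ is also required in [1, Lemma 3.4]. Our $\kappa_0$ depends only on $p$, $d$, $\theta$, a bound for $\|g\|_\infty$, the basis, and the constant in the choice of $j_1$. It does not depend on $s$, $\tilde p$ or $q$. The risk bounds are uniform over all $f$ for which $\|g\|_\infty$ and the sequence (1.2) have a common bound.

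## 2. Relevant results and proofs

For a random function $F$, put $N(F)=(\mathrm E\|F\|_p^p)^{1/p}$. This is an $L^p$ norm on a product space, so it obeys the triangle inequality. We write $\operatorname{avg}$ for the arithmetic mean over a finite family, and set
$$\sigma(r)=s-d\,(1/\tilde p-1/r)_+,\qquad r>0.$$
Thus $s'=\sigma(p)$, and $s'>0$ by (H).

**Lemma 2.1.** *Let $\mathcal H_j$ be $\mathcal V_j$ or $\mathcal W_j$. For any random coefficients $c_h$, any $r>0$ and any $J\ge0$,*
$$N\Big(\sum_{h\in\mathcal H_j}c_hh\Big)\lesssim2^{jd/2}\Big(\operatorname*{avg}_{h\in\mathcal H_j}\mathrm E|c_h|^p\Big)^{1/p},\tag{2.1}$$
$$\Big(\operatorname*{avg}_{h\in\mathcal W_j}|\beta_h|^r\Big)^{1/r}\lesssim2^{-j(d/2+\sigma(r))},\tag{2.2}$$
$$\|f-\mathscr P_Jf\|_p\lesssim2^{-Js'}.\tag{2.3}$$

*Proof.* By (W), $|\sum c_hh|^p\lesssim\sum|c_h|^p|h|^p$ and $\int|h|^p\lesssim2^{jdp/2-jd}$. This gives (2.1).

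For $r=\tilde p$, (2.2) says that the sequence (1.2) is bounded. It extends to $r<\tilde p$ by Jensen's inequality, and to $r>\tilde p$ by $\|\cdot\|_{\ell_r}\le\|\cdot\|_{\ell_{\tilde p}}$.

Finally, (2.1) and (2.2) with $r=p$ give $\|\sum_{h\in\mathcal W_j}\beta_hh\|_p\lesssim2^{-js'}$. Summing over $j\ge J$ proves (2.3). ∎

The next lemma is the usual first step of the Cramér–Chernoff method. It takes the place of both Rosenthal's and Bernstein's inequalities.

**Lemma 2.2.** *Let $h\in\mathcal V_j\cup\mathcal W_j$ and $\xi_h=\hat\beta_h-\beta_h$. Then $|\xi_h|\lesssim2^{jd/2}$. For each $A>0$ there is a constant $K$, depending only on $A$, $d$, $\theta$, $\|g\|_\infty$ and the basis, such that*
$$\mathrm E\,e^{v\sqrt n\,|\xi_h|}\le2e^{Kv^2}\qquad\text{whenever } v\ge0\text{ and } v^22^{jd}\le An.\tag{2.4}$$

*Proof.* By (1.1), $\mathrm Eh(X_i)=\theta\int h+(1-\theta)\beta_h$. Hence $\xi_h$ is the mean of the independent centered variables
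$$Y_i=\frac{h(X_i)-\mathrm Eh(X_i)}{1-\theta},\qquad |Y_i|\lesssim2^{jd/2},\qquad \mathrm EY_i^2\le\frac{\|g\|_\infty}{(1-\theta)^2}.$$
The condition on $v$ makes $|vY_i/\sqrt n|$ bounded by a constant. So $e^z\le1+z+z^2e^{|z|}$ gives
$$\mathrm Ee^{\pm vY_i/\sqrt n}\le1+Kv^2/n\le e^{Kv^2/n}.$$
Multiply over $i$ and add the bounds for the two signs. ∎

**Proof of Theorem 1.1.** For any $j_*$ with $2^{j_*d}\lesssim n$, (2.4) with $v=1$ gives $\mathrm E|\xi_h|^p\lesssim n^{-p/2}$ on $\mathcal V_{j_*}$. By (2.1),
$$N(\hat f_n-\mathscr P_{j_*}f)\lesssim(2^{j_*d}/n)^{1/2}.\tag{2.5}$$
Adding (2.3), we get $N(\hat f_n-f)\lesssim(2^{j_*d}/n)^{1/2}+2^{-j_*s'}\sim n^{-s'/(2s'+d)}$. ∎

We turn to the thresholded levels. Choose $A$ with $2^{j_1d}\le An/\ln n$, take the corresponding $K$ from Lemma 2.2, and set
$$\kappa_0=\tfrac43K+2p,\qquad D_j=\sum_{h\in\mathcal W_j}(\tilde\beta_h-\beta_h)h .$$

**Lemma 2.3.** *Let $\kappa\ge\kappa_0$, $0<\delta<1/2$ and $r=(1-2\delta)p$. For all $j\le j_1$,*
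$$N(D_j)\lesssim t_n^{2\delta}\,2^{j[\delta d-(1-2\delta)\sigma(r)]}+2^{jd/2}/n.\tag{2.6}$$

*Proof.* Fix $h\in\mathcal W_j$ and put $e_h=|\tilde\beta_h-\beta_h|$. Thresholding moves a number by at most $\lambda$, so $e_h\le|\xi_h|+\lambda$.

If $|\xi_h|\le\lambda/2$, then also $e_h\le|\beta_h|$. Indeed, a discarded coefficient has $e_h=|\beta_h|$, and a retained one has $e_h=|\xi_h|\le\lambda-|\xi_h|\le|\beta_h|$. On this event, therefore,
$$e_h\le\min\{3\lambda/2,|\beta_h|\}\lesssim t_n^{2\delta}|\beta_h|^{1-2\delta}.$$

If $|\xi_h|>\lambda/2$, then $e_h\le3|\xi_h|\lesssim\sqrt n$. By Markov's inequality and (2.4) with $v=\sqrt{\ln n}$, this event has probability at most $2n^{K-3\kappa/4}\le2n^{-3p/2}$.

Together, the two cases give
$$\mathrm Ee_h^p\lesssim t_n^{2\delta p}|\beta_h|^r+n^{-p}.$$
Insert this in (2.1) and apply (2.2). Since $r/p=1-2\delta$,
$$N(D_j)\lesssim2^{jd/2}\Big(t_n^{2\delta}\,2^{-j(1-2\delta)(d/2+\sigma(r))}+1/n\Big),$$
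which is (2.6). ∎

**Proof of Theorem 1.2.** Put $r=(1-2\gamma)p$. We first check that
$$\gamma d\le(1-2\gamma)\sigma(r)\le s'.\tag{2.7}$$
If $\tilde p>p$, then $\sigma(r)=s'=s$ and $\gamma d=(1-2\gamma)s$. Otherwise $\rho=s-d/\tilde p$ is positive, and
$$(1-2\gamma)\sigma(r)=\min\{(1-2\gamma)s,\ (1-2\gamma)\rho+d/p\}\le\min\{s,\rho+d/p\}=s'.$$
Both entries of the first minimum are at least $\gamma d$, because $\gamma\le s/(2s+d)$ and $\gamma\le(\rho+d/p)/(2\rho+d)$ by Remark 1.1. This proves (2.7).

Apply Lemma 2.3 with $\delta=\gamma$. By (2.7), every level $j\le j_1$ satisfies the same bound,
$$N(D_j)\lesssim t_n^{2\gamma}+n^{-1/2}\lesssim t_n^{2\gamma}.$$
With $J=\max\{j_*,j_1+1\}$, we have
$$\tilde f_n-f=(\hat f_n-\mathscr P_{j_*}f)+\sum_{j=j_*}^{j_1}D_j-(f-\mathscr P_Jf).$$
The sum has $\lesssim\ln n$ terms. Using (2.5) and (2.3) for the other two parts, we obtain
$$N(\tilde f_n-f)\lesssim n^{-\frac m{2m+d}}+(\ln n)\,t_n^{2\gamma}+t_n^{2s'/d}.\tag{2.8}$$
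The first and last terms are at most $t_n^{2\gamma}$, since $m/(2m+d)>\gamma$ and $s'/d\ge\gamma$. Hence $N(\tilde f_n-f)\lesssim(\ln n)^{1+\gamma}n^{-\gamma}$. Raising to the power $p$ completes the proof. ∎

**Remark 2.1.** The following refinement is not needed for the theorems. Under the assumptions of Theorem 1.2, if $\tilde p\ne pd/(2s+d)$, then Lemma 2.3 also yields the familiar thresholding rate
$$\mathrm E\|\tilde f_n-f\|_p^p\lesssim(\ln n/n)^{\gamma p}.$$
To see this, let $\rho=s-d/\tilde p$, now of either sign. The bracket in (2.6) equals
$$\max\{\delta(2s+d)-s,\ \delta(2\rho+d)-\rho-d/p\}.$$
At $\delta=\gamma$, one of these affine functions vanishes and has slope $L>0$, while the other is negative. The vanishing one is the first if $\tilde p>pd/(2s+d)$ and the second if $\tilde p<pd/(2s+d)$. Taking $\delta=\gamma\pm\varepsilon$ for a small fixed $\varepsilon>0$ gives
$$N(D_j)\lesssim t_n^{2\gamma}\min\{(t_n^22^{jL})^{\varepsilon},(t_n^22^{jL})^{-\varepsilon}\}+2^{jd/2}/n.$$
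Summing the geometric series gives $\sum_{j\le j_1}N(D_j)\lesssim t_n^{2\gamma}$, so the factor $\ln n$ drops out of (2.8).

## 3. Conclusions

Both risk bounds of Kou and Chen follow, under their assumptions, from the norm comparisons in Lemma 2.1, one exponential moment bound and one geometric mean. The exponential bound is used with $v=1$ for the linear part and with $v=\sqrt{\ln n}$ for the thresholded part. The two regimes of the adaptive rate enter its proof only as the two linear inequalities behind (2.7). No intermediate resolution level, weak $\ell_r$ space or external probability inequality beyond Markov's is needed. The estimators are unchanged, so we refer to [1, Section 2] for numerical experiments.
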